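# ON THE DIFFERENTIABILITY OF BAYES ESTIMATES UNDER NON-GAUSSIAN STATIONARY PRIORS

Claude

*Autonomous unpublished manuscript*

**1. Introduction.** Let $L=\sum_{j=0}^m a_jD^j$ be a differential operator of order $m\ge1$ with real constant coefficients, suppose that $P(\lambda)=\sum a_j(i\lambda)^j$ has no real zeros, and put

$$f(\lambda)=(2\pi)^{-1}|P(\lambda)|^{-2},\qquad K(t)=\int e^{it\lambda}f(\lambda)\,d\lambda. \tag{1.1}$$

A random function $x$ with mean zero and covariance $K$ is observed at finitely many points, with normal errors independent of $x$. Denote its posterior mean by $\hat x(t)$. Kimeldorf and Wahba [8] proved that if $x$ is Gaussian, then $\hat x$ is an $L$-spline. In particular $\hat x\in C^{2m-2}$, although $x$ has only $m-1$ derivatives in mean square. In their last section they connect the number $2m-2$ with the differentiability of $K$ at the origin.

The differentiability of $K$ is a matter of second moments alone. In this paper we determine how much smoothness it imposes on $\hat x$ when the prior is not Gaussian. For strictly stationary priors with covariance (1.1) and nonsingular normal errors, the answers are as follows.

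(i) *Finite variance.* If $m\ge2$, the estimate always belongs to $C^m$. It need not belong to $C^{m+1}$.

(ii) *Higher moments.* Let $2\le p<\infty$. The condition $E|x(0)|^p<\infty$ guarantees all $2m-2$ continuous derivatives of the spline if and only if

$$p>(m-1)(2m-5). \tag{1.2}$$

Both statements follow from an exact exponent. Put $s=m-\frac12$, which is the order of smoothness of $x$ in mean square. The spline has Hölder order $2s$, and the order guaranteed by $p$ moments is

$$s+\min\Big\{s,\ \frac{s(p+1)}{2s+p-2}\Big\}, \tag{1.3}$$

with an unavoidable logarithmic loss when $m=2$. Thus the doubling of smoothness seen in [8] does not require normality. Under a strictly stationary prior with all moments, $\hat x$ has every order below $2s$. Theorem 3.1 gives the bound, and Theorem 3.2 constructs priors, with exactly the prescribed covariance, which show that it cannot be improved. Both theorems allow fractional $m$, and so apply to Matérn covariances. Section 4 shows that the bound fails without strict stationarity, and also fails for error-free observations.

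The only earlier bound we know for all priors with a given covariance comes from Parzen's isometry [11]. It places $\hat x$ in the reproducing kernel Hilbert space of $K$, and hence in $C^{m-1}$. Other work on non-Gaussian priors has asked whether the estimate keeps its linear form; see [1] for first-order processes, and [10] for a characterization of Gaussian priors by linear regression with independent residuals. Bevilacqua and Araya [2] compare linear and nonlinear prediction errors. They also show that sufficiently regular functions of Gaussian fields inherit the spectral tail, and they use a Poisson process with Matérn covariance as a counterexample. Our Lemma 3.3 is a transfer result of that kind with no underlying Gaussian structure.

Two of our tools come from the theory of composition operators, where the critical order $\frac32$ and the loss of smoothness on composing with unbounded functions are well known [4], [12]. The use of intervals of monotonicity together with the $q$-variation of the derivative is adapted from that theory (see [3]). Tall bumps which are linear near their centers go back to Dahlberg [6].

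**2. The stochastic model.** A prior is a measurable real process $\{x(t),-\infty<t<\infty\}$ with mean zero and covariance $E[x(t)x(t')]=\int e^{i(t-t')\lambda}\mu(d\lambda)$. At distinct points $t_1,\dots,t_n$ we observe $y_i=x(t_i)+e_i$, where the error vector is $N(0,B)$ and independent of $x$. Until Section 4, $x$ is strictly stationary and $B$ is positive definite.

Fix $y\in R^n$ and define

$$G(v)=\exp[-\tfrac12(y-v)'B^{-1}(y-v)],$$
$$X(t)=(x(t_1+t),\dots,x(t_n+t)),\qquad Z(t)=G(X(t)).$$

Bayes' formula, which defines the estimate for every $y$, reads

$$\hat x(t)=c(t)/EZ(0),\qquad c(t)=E[x(t)Z(0)]. \tag{2.1}$$

The function $c$ is bounded and continuous. We write $\Delta_hg(t)=g(t+h)-g(t)$. The $L_q$ norm of a random variable is $\|\cdot\|_q$, and that of a function on the line is $|\cdot|_q$. Constants $C$ may change from line to line. They may depend on the prior, the points $t_i$, $B$, $y$ and orders of differentiation, but not on $h$, $t$ or the frequency parameters introduced below.

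Two known results will be used. The first is a consequence of Marchaud's inequality and the accompanying criterion for differentiability [7, Chapters 2 and 6]. The second is Mecke's formula [9, Theorem 4.1].

LEMMA 2.1. *Let $g$ be bounded and continuous, let $\gamma>0$, and let $\Omega(h)$ be $h^\gamma$ or $h^\gamma\log(2/h)$. If $\sup_t|\Delta_h^kg(t)|=O(\Omega(h))$ as $h\downarrow0$ for one integer $k>\gamma$, then this holds for every integer $k>\gamma$, and $g\in C^l$ for every integer $0\le l<\gamma$.*

LEMMA 2.2. *If $\Pi$ is a Poisson process with $\sigma$-finite intensity $\Lambda$, then*

$$E\sum_{\omega\in\Pi}F(\omega,\Pi)=\int E\,F(\omega,\Pi+\delta_\omega)\,\Lambda(d\omega),$$

*provided the right side is finite when $F$ is replaced by $|F|$.*

For a Gaussian process, a cross-covariance such as $c$ is a linear combination of translates of the covariance, as in Bussgang's theorem [5]. In general we have the following substitute.

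LEMMA 2.3. *For all $t$, $h$ and $k$,*

$$|\Delta_h^{2k}c(t)|\le\|\Delta_h^kx(0)\|_2\,\|\Delta_h^kZ(0)\|_2 .$$

PROOF. Strict stationarity gives $E[x(t)Z(t')]=c(t-t')$. Therefore $\Delta_h^{2k}c(t)=E[\Delta_h^kx(t)\cdot\Delta_{-h}^kZ(0)]$. Apply the Schwarz inequality, and stationarity once more. ∎

**3. The theorems.** For $s>0$ and $2\le p<\infty$ we use the notation

$$a=\frac{p-2}{2s+p-2},\qquad \rho=\min\Big\{s,\frac{s(p+1)}{2s+p-2}\Big\},\qquad\gamma=s+\rho,$$

$$\Omega(h)=h^\gamma\quad(s\ne\tfrac32),\qquad\qquad \Omega(h)=h^3\log(2/h)\quad(s=\tfrac32).$$

Thus $0\le a<1$, and $\rho=s$ when $s\le\frac32$. For $s\ge\frac32$ one checks that

$$2\rho=(1-a)(p+1)=3+a(2s-3),\qquad s-\rho=(1-a)(s-\tfrac32). \tag{3.1}$$

The difficulty in estimating $\Delta^k_hZ$ is that a path may pass very quickly through the region where $G$ is appreciable. To measure such passages, put $w(\xi)=(1+|\xi|)^{-2}$ and, for a smooth real function $Y$,

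$$F_Y(t)=w(Y(t))\,|Y'(t)|\,\min(1,h|Y'(t)|)^p .$$

For $g$ on $[0,T]$, let $V_q(g)$ be the supremum of $(\sum|g(\tau_l')-g(\tau_l)|^q)^{1/q}$ over nonoverlapping intervals $[\tau_l,\tau_l']$. This is a seminorm. Since $|\xi-\eta|^q\le2^{q-1}\big|\xi|\xi|^{q-1}-\eta|\eta|^{q-1}\big|$, smooth functions satisfy

$$V_q(g)^q\le q2^{q-1}\int_0^T|g|^{q-1}|g'|\,dt. \tag{3.2}$$

We shall also use the inequality

$$\min(1,\xi+\eta)^q\le2^q(\xi^q+\eta^2),\qquad \xi,\eta\ge0,\ q\ge2, \tag{3.3}$$

which follows by considering the larger of $\xi$ and $\eta$.

LEMMA 3.1. *If $Y=u+v$ with $u$ and $v$ smooth on $[0,T]$, then*

$$\int_0^TF_Y\,dt\le2+2^{p+1}\big[h^pV_p(u')^p+h^2V_2(v')^2\big].$$

PROOF. On a component $I$ of $\{t\in(0,T):Y'(t)\neq0\}$ the function $Y$ is monotone. Since $\int w=2$,

$$\int_IF_Y\,dt\le2\min(1,h\sup\nolimits_I|Y'|)^p.$$

If $I=(0,T)$ we are done. Otherwise every component has an endpoint $\tau$ at which $Y'=0$. Then $\sup_I|Y'|=|Y'(\tau')-Y'(\tau)|$ for some $\tau'$ in the closure of $I$. The intervals between $\tau$ and $\tau'$ for different components do not overlap. Split each increment into those of $u'$ and $v'$, apply (3.3), and sum. ∎

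LEMMA 3.2. *Let $k\ge2$ and $2k\ge p+1$. Let $\mathbf Y=(Y_1,\dots,Y_n)$ be smooth on $I=[0,kh]$, and put*

$$\delta=\max_i\max_{2\le j\le k}\sup\nolimits_I\,(h^j|Y_i^{(j)}|)^{1/j}.$$

*Then, with $C$ independent of $\mathbf Y$,*

$$|\Delta_h^k(G\circ\mathbf Y)(0)|^2\le C\Big[\min(1,\delta)^{2k}+\sum_i\int_IF_{Y_i}\,dt\Big].$$

PROOF. Choose $i$ to maximize $\sigma=\sup_Ih|Y_i'|$, and put $\omega=\sup_I(1+|Y_i|)^{-1}$. Along the curve $\mathbf Y$, the function $G$ and its derivatives through order $k$ are at most $C\omega$ in absolute value. The chain rule gives $h^k|(G\circ\mathbf Y)^{(k)}|\le C\omega\max(\sigma,\delta)^k$. Combining this with the bound on $G$ itself, we get

$$|\Delta_h^k(G\circ\mathbf Y)(0)|\le C\omega\min\{1,\max(\sigma,\delta)\}^k. \tag{3.4}$$

This proves the lemma if $\delta\ge1$ or $\sigma\le2k\delta$.

In the remaining case $hY_i'$ varies on $I$ by at most $k\delta^2<\sigma/2$. Hence $h|Y_i'|\ge\sigma/2$ throughout $I$, and the range of $Y_i$ has length at least $\sigma$. This range contains a point at which $w=\omega^2$, and therefore contains an interval of length $\min(1,\sigma)$ on which $w\ge\omega^2/4$. Consequently

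$$\int_IF_{Y_i}\,dt\ge2^{-p-2}\omega^2\min(1,\sigma)^{p+1}.$$

Since $2k\ge p+1$, the lemma follows from (3.4). ∎

LEMMA 3.3. *Suppose that*

$$E|x(0)|^p<\infty,\qquad \mu\{|\lambda|>R\}\le CR^{-2s}\quad(R>0). \tag{3.5}$$

*If $k\ge2$ and $2k\ge p+1$, then $\|\Delta_h^kZ(0)\|_2\le Ch^{-s}\Omega(h)$ for $0<h\le1$.*

PROOF. Write $\tilde g(\lambda)=\int e^{-it\lambda}g(t)\,dt$. Choose a real even Schwartz function $\varphi$ with $\tilde\varphi=1$ on $[-1,1]$ and $\tilde\varphi=0$ off $[-2,2]$. Put

$$x_\nu(t)=\int\nu\varphi(\nu\tau)x(t-\tau)\,d\tau,\qquad d_\nu=x_\nu-x_{\nu/2}.$$

These processes are jointly stationary and have smooth paths. Minkowski's inequality and the spectral bound in (3.5) give

$$\|x_\nu^{(j)}(0)\|_p\le C\nu^j,\qquad\|d_\nu^{(j)}(0)\|_2\le C\nu^{j-s},\qquad\|x(0)-x_\nu(0)\|_2\le C\nu^{-s}. \tag{3.6}$$

Let $N=2^{-l}/h$, with an integer $l\ge0$ to be chosen. Write $Y=x_{1/h}=u+v$, where $u=x_N$ and $v$ is the sum of the $d_\nu$ over $\nu=2N,4N,\dots,1/h$. Put

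$$S=\sum_{\nu=N,2N,\dots,1/h}(h\nu)^{3/2}\nu^{-s},$$

so that $S\ge h^s$. We claim that

$$\|\Delta_h^kZ(0)\|_2^2\le C[(hN)^{p+1}+S^2]. \tag{3.7}$$

Since $G$ is Lipschitz, replacing $x$ by $Y$ in the definition of $Z$ changes $\Delta_h^kZ(0)$ by at most $Ch^s$ in norm. It is therefore enough to bound the expectations of the two terms in Lemma 3.2, with $Y_i(t)=Y(t_i+t)$.

By (3.2), (3.6) and Hölder's inequality, on $[0,T]$ we have

$$EV_p(u')^p\le CTN^{p+1},\qquad\|V_2(d_\nu')\|_2\le CT^{1/2}\nu^{3/2-s}.$$

Take expectations in Lemma 3.1, use $V_2(v')\le\sum V_2(d'_\nu)$, divide by $T$, and let $T\to\infty$. The result is

$$hEF_Y(0)\le C[(hN)^{p+1}+S^2].$$

This bounds the integral term, because $E\int_IF_{Y_i}\,dt=khEF_Y(0)$.

For the other term, note that on an interval of length $kh$ any smooth $g$ satisfies $\sup|g|\le(kh)^{-1}\int|g|+\int|g'|$. Fix $i$ and $2\le j\le k$, and let $\xi$ and $\eta$ be the suprema of $h^j|u^{(j)}|$ and $h^j|v^{(j)}|$ over $[t_i,t_i+kh]$. By (3.6),

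$$\|\xi\|_p\le C(hN)^j,\qquad\|\eta\|_2\le C\sum(h\nu)^j\nu^{-s}\le CS.$$

Put $q=\min(p,2k/j)$. Then $q\ge2$ and $jq\ge p+1$, so (3.3) yields

$$E\min(1,\xi+\eta)^{2k/j}\le2^qE(\xi^q+\eta^2)\le C[(hN)^{p+1}+S^2].$$

Summing over $i$ and $j$ bounds $E\min(1,\delta)^{2k}$ and proves (3.7).

If $s\le\frac32$, take $1\le N<2$. Then $(hN)^{p+1}\le Ch^3$, while $S\le Ch^s$ for $s<\frac32$ and $S\le Ch^{3/2}\log(2/h)$ for $s=\frac32$. If $s>\frac32$, then $S^2\le Ch^3N^{3-2s}$, and we take $h^{-a}\le N<2h^{-a}$. By (3.1), both terms of (3.7) are then $O(h^{2\rho})$. ∎

We can now state the results.

THEOREM 3.1. *Let $s>0$ and $2\le p<\infty$, and let $x$ be a strictly stationary prior satisfying* (3.5). *For all distinct $t_1,\dots,t_n$, every positive definite $B$ and every $y$,*

(a) *$\sup_t|\Delta_h^k\hat x(t)|=O(\Omega(h))$ for every integer $k>\gamma$, and*

(b) *$\hat x\in C^l$ for every integer $0\le l<\gamma$.*

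In the converse, $m$ is real, $s=m-\frac12$, and $f$ is any even measurable function such that

$$C^{-1}(1+|\lambda|)^{-2m}\le f(\lambda)\le C(1+|\lambda|)^{-2m}. \tag{3.8}$$

The density (1.1) is of this kind, and (3.8) implies the spectral bound in (3.5).

THEOREM 3.2. *Let $f$ satisfy* (3.8) *with $m\ge2$, let $2\le p<\infty$, and let $\varepsilon(h)>0$ tend to zero as $h\downarrow0$. There is a strictly stationary prior with spectral density exactly $f$, and with $E|x(0)|^p<\infty$, which has the following properties. For all distinct $t_1,\dots,t_n$, every positive definite $B$, and every open interval $I$ containing one of the $t_i$,*

(a) *for every $y$ and every integer $k>\gamma$,*

$$\limsup_{h\downarrow0}\ \frac{\sup_{t\in I}|\Delta_h^k\hat x(t)|}{\varepsilon(h)\Omega(h)}=\infty;$$

(b) *for every $y$ and every integer $l>\gamma$, $\hat x\notin C^l(I)$; and if $\gamma$ is an integer, then $\hat x\notin C^\gamma(I)$ for almost every $y$.*

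For $\frac12<m<2$ no construction is needed. There $\gamma=2s$, and the Gaussian prior with one nonzero observation attains this order, since $|\Delta_h^{2k}K(-kh)|=\int|e^{ih\lambda}-1|^{2k}f\,d\lambda\ge h^{2s}/C$.

To prove Theorem 3.1, take an integer $k>s$ which satisfies the conditions of Lemma 3.3. By (3.5),

$$\|\Delta_h^kx(0)\|_2^2\le\int\min(2,h|\lambda|)^{2k}\mu(d\lambda)\le Ch^{2s}.$$

Lemmas 2.3 and 3.3 give $\sup_t|\Delta_h^{2k}\hat x(t)|\le C\Omega(h)$. Since $2k>\gamma$, Lemma 2.1 completes the proof. ∎

The prior of Theorem 3.2 will be a Gaussian process plus a shot noise made of infinitely differentiable bumps. Enlarging $\varepsilon$ if necessary, we assume that $\varepsilon(h)\ge1/\log(2/h)$ for $h\le1$. Fix an odd function $\beta\in C^\infty$, supported in $[-1,1]$, with $\beta(t)=t$ for $|t|\le\frac12$. Fix also an integer $k_0>2s$.

For each $j\ge3$ we shall choose a large number $M=M_j$. Put $J=1$ if $m>2$, and $J=\lfloor\frac12(1-a)\log_2M\rfloor$ if $m=2$. Define

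$$N=M^a\log j,\qquad Q=2^JN,\qquad r=j^{-2}J^2M^{1-2\rho},$$
$$\kappa=jJ^{-1}M^{\rho-s},\qquad\alpha=r\kappa/M=j^{-1}JM^{-\gamma}.$$

The subscript $j$ is attached to these numbers when needed. The $j$th bump is $b_j=u_j+v_j$, where

$$u_j(t)=\frac MJ\sum_{l=0}^{J-1}\frac{\beta(2^lNt)}{2^lN},\qquad v_j(t)=\kappa\beta(Mt). \tag{3.9}$$

Starting from $M_2=2$, choose $M_j\ge2M_{j-1}$ successively, so large that $J\ge1$ and

$$\max\{\kappa,\ Q/M,\ \kappa^{-1}(Q/M)^{\lfloor m\rfloor-1},\ \varepsilon(1/M)\}\le j^{-2}, \tag{3.10}$$

$$r_j|b_j|_1\le2^{-j}M_{j-1}^{-2k_0}, \tag{3.11}$$

$$M_j^{-k_0}\sum_{3\le l<j}r_l|b_l^{(k_0)}|_1\le\alpha_j/j. \tag{3.12}$$

To see that this is possible, fix $j$ and let $M\to\infty$. If $m>2$, then by (3.1) the first three quantities in (3.10) are constant multiples of $M^{-(1-a)}$ raised to the positive powers $m-2$, $1$ and $\lfloor m\rfloor+1-m$. If $m=2$, then $\kappa$ is of order $1/\log M$ and $Q/M=O(M^{-(1-a)/2})$. Next, $r|b_j|_1=O(J^2M^{2-2\rho})\to0$, because $2\rho\ge3$. Finally, (3.12) holds for large $M$ because $k_0>\gamma$.

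Each $b_j$ is odd and is supported in $[-1/N_j,1/N_j]\subset[-1,1]$, and $N_j\to\infty$. Moreover

$$b_j(\xi/M_j)=\xi+\kappa_j\beta(\xi)\qquad\text{for }|\xi|\le j^2. \tag{3.13}$$

LEMMA 3.4. *The bumps satisfy*

$$\sum r_j<\infty,\qquad\sum r_j|b_j|_p^p<\infty,\qquad\sum r_j|\tilde b_j(\lambda)|^2\le C(1+|\lambda|)^{-2m}.$$

PROOF. Since $J\le M$ and $2\rho\ge3$, we have $r_j\le j^{-2}$. Next, $|v_j|_p\le C$ and $|u_j|_p\le C(M/J)N^{-1-1/p}$. By (3.1),

$$r_j|u_j|_p^p\le Cj^{-2}M^{(1-a)(p+1)-2\rho}=Cj^{-2}.$$

This proves the first two assertions.

For the third, observe that if $\nu_l\ge1$, $\nu_{l+1}\ge2\nu_l$ and $q>0$, then splitting the sum at $\nu_l=1+|\lambda|$ gives

$$\sum_l\nu_l(\nu_l+|\lambda|)^{-q-1}\le C(1+|\lambda|)^{-q}. \tag{3.14}$$

The function $\tilde\beta$ decreases faster than any power, and we claim that

$$|\tilde u_j(\lambda)|\le\frac MJ\sum_{l<J}(2^lN)^{-2}|\tilde\beta(\lambda/2^lN)|\le C\frac MJN^{m-2}(1+|\lambda|)^{-m}.$$

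For $m>2$ there is only one term, and $|\tilde\beta(\lambda/N)|\le CN^m(1+|\lambda|)^{-m}$. For $m=2$ use (3.14) with $q=2$. By (3.1),

$$r(M/J)^2N^{2m-4}=j^{-2}(\log j)^{2m-4},$$

which is summable. Also $r\kappa^2=M^{2-2m}$, whence

$$r_j|\tilde v_j(\lambda)|^2=M_j^{-2m}|\tilde\beta(\lambda/M_j)|^2\le CM_j(M_j+|\lambda|)^{-2m-1}.$$

Now apply (3.14) with $q=2m$. ∎

Let $\Pi$ be a Poisson process of points $(j,\tau)$, $j\ge3$, $\tau\in R$, with intensity $\theta r_j\,d\tau$, and put

$$z(t)=\sum_{(j,\tau)\in\Pi}b_j(t-\tau).$$

The sum is locally finite, and $z$ is strictly stationary with mean zero. The variable $z(0)$ is compound Poisson, and has a finite $p$th moment by Lemma 3.4. The spectral density of $z$ is $f_z=\theta(2\pi)^{-1}\sum r_j|\tilde b_j|^2$. By Lemma 3.4 and (3.8), we may fix $\theta>0$ so that $f_z\le f/2$. Let $g$ be an independent stationary Gaussian process with mean zero, spectral density $f-f_z$ and covariance $K_g$. Our prior is

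$$x=g+z.$$

It has spectral density $f$ and a finite $p$th moment.

Now fix the points $t_1,\dots,t_n$, the matrix $B$, the data $y$, and an index $i$ with $t_i\in I$. Put

$$H(v)=EG(X(0)+v),\qquad W_j(\tau)=H(b_j(t_1-\tau),\dots,b_j(t_n-\tau)).$$

The function $H$ is continuous, and $0<H\le1$. Lemma 2.2, which applies by (3.11), gives

$$c=c_0+\theta\sum_{j\ge3}c_j,\qquad c_j(t)=r_j\int b_j(t-\tau)W_j(\tau)\,d\tau, \tag{3.15}$$

where $c_0(t)=E[g(t)Z(0)]$. The residual of $g(t)$ after regression on $g(t_1),\dots,g(t_n)$ is independent of $Z(0)$. Hence $c_0$ is a linear combination of translates of $K_g$. It follows from (3.8) that

$$\sup_t|\Delta_h^kc_0(t)|\le Ch^{2s}\quad(k>2s),\qquad c_0\in C^l\quad(l<2s). \tag{3.16}$$

Let $H_i(\xi)$ be the value of $H$ at the vector whose $i$th coordinate is $\xi$ and whose other coordinates vanish. Define

$$\Phi(\eta)=\int\beta(\eta+\xi)H_i(\xi)\,d\xi.$$

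LEMMA 3.5. *Let $k>m$ be an integer. As $j\to\infty$,*

$$c_j^{(k)}(t_i+\eta/M_j)=\alpha_jM_j^k\,[\Phi^{(k)}(\eta)+o(1)], \tag{3.17}$$

*uniformly for bounded $\eta$. For every $y$ the function $\Delta_1^k\Phi$ is not identically zero, and for almost every $y$ we have $\Phi^{(k)}(0)\ne0$.*

PROOF. The contribution of $u_j$ to the left side of (3.17) is at most

$$r|u_j^{(k)}|_1\le CrMQ^{k-2}=C\alpha M^k\kappa^{-1}(Q/M)^{k-2},$$

which is $o(\alpha M^k)$ by (3.10). On substituting $\tau=t_i-\xi/M$, the contribution of $v_j$ becomes

$$\alpha M^k\int\beta^{(k)}(\eta+\xi)W_j(t_i-\xi/M)\,d\xi .$$

Only bounded $\xi$ occur here. For large $j$ the bump is too narrow to reach any observation point other than $t_i$. By (3.13), therefore, $W_j(t_i-\xi/M)=H_i(\xi+\kappa\beta(\xi))$, which tends to $H_i(\xi)$ uniformly. This proves (3.17).

The integral of $G$ along lines parallel to the $i$th axis is bounded, so the positive function $H_i$ is integrable. We have $\tilde\Phi(\lambda)=\tilde\beta(\lambda)\tilde H_i(-\lambda)$. The first factor is entire and has isolated zeros, and the second is nonzero near the origin. Hence $(e^{i\lambda}-1)^k\tilde\Phi(\lambda)$ does not vanish identically, and neither does $\Delta_1^k\Phi$.

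Finally, let $\psi$ be the marginal density of the observation vector. Then $H(v)$ is a constant multiple of $\psi(y-v)$. As a function of $y$, $\Phi^{(k)}(0)$ is thus a constant multiple of the convolution of $\psi$ with $\beta^{(k)}$ in the $i$th coordinate. It is real analytic, being the convolution of a normal density with a finite signed measure. Its Fourier transform does not vanish identically, by the argument just given. Its zeros therefore form a null set. ∎

To prove part (a) of Theorem 3.2, first let $k\ge k_0$; note that $k_0>m$. Choose $\eta$ with $\Delta_1^k\Phi(\eta)\ne0$, and put $h=1/M_j$ and $t=t_i+\eta h$. Integrating (3.17) $k$ times gives

$$\Delta_h^kc_j(t)=\alpha_j[\Delta_1^k\Phi(\eta)+o(1)].$$

By (3.12), the terms $c_l$ with $3\le l<j$ contribute at most $C\alpha_j/j$ to $\Delta_h^kc(t)$. By (3.11) and (3.16), the terms with $l>j$ and the term $c_0$ contribute at most

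$$CM_j^{-2s}=C\kappa_j\alpha_j=o(\alpha_j).$$

Thus $|\Delta_h^k\hat x(t)|\ge\alpha_j/C$ for large $j$. On the other hand $\Omega(h)\le CJ_jM_j^{-\gamma}=Cj\alpha_j$ and $\varepsilon(h)\le j^{-2}$. The ratio in (a) is therefore at least $j/C$.

A difference of order $k_0$ is a fixed linear combination of differences of any lower order, taken at points within $k_0h$ of $t$. Since $t\to t_i$, part (a) follows for $k<k_0$ as well.

To prove part (b), suppose $\hat x\in C^l(I)$. On a smaller interval about $t_i$, all differences of order at least $l$ are then $O(h^l)$. If $l>\gamma$, or if $m=2$ and $l=\gamma=3$, then $h^l=O(\varepsilon(h)\Omega(h))$, which contradicts (a).

There remains the case in which $m>2$ and $l=\gamma$ is an integer. Here $m<\gamma<2s$ and $\alpha_jM_j^\gamma=1/j$. Take $y$ with $\Phi^{(\gamma)}(0)\ne0$, and put $h=M_q^{-2}$ for a large integer $q$. For $j\le q$, the mean value theorem and (3.17) give

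$$h^{-\gamma}\Delta_h^\gamma c_j(t_i)=j^{-1}[\Phi^{(\gamma)}(0)+o(1)].$$

The error tends to zero as $j\to\infty$, uniformly in $q\ge j$, because $M_jh\le1/M_j$. For each fixed $j$ the left side is bounded in $q$. The terms with $j>q$ make a bounded total contribution by (3.11), and so does $c_0$ by (3.16). Consequently

$$h^{-\gamma}\Delta_h^\gamma c(t_i)=[\theta\,\Phi^{(\gamma)}(0)+o(1)]\log q\qquad(q\to\infty).$$

This is unbounded, so $\hat x\notin C^\gamma(I)$. The proof of Theorem 3.2 is complete. ∎

**4. Interpretation of the theorems.** We return to an integer $m$ and the covariance (1.1). If $p=2$ and $m\ge2$, then $\rho=\frac32$ and $\gamma=m+1$, so statement (i) of Section 1 follows from parts (b) of the theorems. For $m=1$ and $m=2$ we have $\gamma=2m-1$, so that $\hat x\in C^{2m-2}$ always, and (1.2) holds for every $p\ge2$. For $m\ge3$ the theorems show that $C^{2m-2}$ is guaranteed exactly when $\gamma>2m-2$, that is, when

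$$s(p+1)>(s-1)(2s+p-2).$$

This reduces to $p>(2s-1)(s-2)=(m-1)(2m-5)$, which proves (ii). For $m=3,4,5$ the thresholds are $2$, $9$ and $20$, and in each case the moment at the threshold is insufficient.

The construction suggests why the tails of $x(0)$ should affect derivatives in $t$. An observation of ordinary size may have been made just as a very tall bump was crossing zero. On that hypothesis the data locate the bump to within about $1/M$. The posterior mean then fails to average out the ripple $v_j$, whose width is also about $1/M$. Moments limit how often such bumps occur.

For a bounded strictly stationary prior with covariance (1.1), there is no loss at all. In the notation of Lemma 3.3, let $X_\nu$ be the vector formed from $x_\nu$, and use the familiar telescoping series (see [12])

$$Z=G(X_1)+\sum_{\nu=2,4,\dots}[G(X_\nu)-G(X_{\nu/2})],$$

which converges in mean square. Each summand has the form $\sum_iA_{\nu i}(t)d_\nu(t_i+t)$, where $A_{\nu i}$ is the average of $\partial_iG$ over the segment from $X_{\nu/2}$ to $X_\nu$. Boundedness gives $|x_\nu^{(j)}|\le C\nu^j$, and hence $|A_{\nu i}^{(j)}|\le C\nu^j$. By (3.6), the $k$th difference of the summand has norm at most $C\nu^{-s}\min(1,h\nu)^k$, while that of $G(X_1)$ is $O(h^k)$. For $k>s$ the total is $O(h^s)$. Lemma 2.3 now gives $\sup_t|\Delta_h^{2k}\hat x(t)|=O(h^{2m-1})$, which is the order attained by the $L$-spline.

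Strict stationarity cannot be replaced by stationarity of the covariance, even when all moments are finite. The reproducing kernel space of $K$ is the Sobolev space of order $m$. It contains a function $\chi$ of unit norm which vanishes at $0$ and is not of class $C^m$ near $1$. The Gaussian process with covariance $K$ can be written as

$$\xi K(t)/K(0)^{1/2}+\eta\chi(t)+\zeta(t),$$

where $\xi$ and $\eta$ are standard normal, $\zeta(0)=0$, and $\xi,\eta,\zeta$ are independent. Replace $\eta$ by $(\xi^2-1)/\sqrt2$. The mean and covariance are unchanged. Given one noisy observation at $0$, the estimate is a multiple of $K$ plus $2^{-1/2}E[\xi^2-1\mid y]\,\chi$. The last coefficient vanishes for only two values of $y$, and $K$ is smooth near $1$. For every other $y$, therefore, $\hat x\notin C^m$.

Finally, smoothing and curve fitting, which lead to the same class of splines in [8], behave quite differently outside the Gaussian case. Let $b(t)=t^{m-1}(1-t)^m$ on $[0,1]$ and $b(t)=0$ elsewhere. Then $b^{(m-1)}$ has a single jump, at $0$, and $|\tilde b(\lambda)|\le C(1+|\lambda|)^{-m}$. With independent fair signs $\sigma_l$ and an independent variable $U$ uniform on $[0,1]$, put

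$$z(t)=\sum_{l=-\infty}^\infty\sigma_l\,b(t+U-l).$$

This process is strictly stationary and has spectral density $f_z=(2\pi)^{-1}|\tilde b|^2$. Choose $0<\theta<1$ with $\theta f_z\le f/2$. Let $x$ equal $z$ with probability $\theta$, and otherwise let it be Gaussian with spectral density $(f-\theta f_z)/(1-\theta)$. This prior is strictly stationary, has covariance $K$, and has all moments.

Observe $y=x(0)$ without error. When $0<|y|<\max b$, an event of positive probability, Bayes' formula expresses $\hat x$ as a function of class $C^{2m-2}$ plus a nonzero multiple of

$$\sum_{\tau:\ b(\tau)=|y|}\frac{b(t+\tau)}{|b'(\tau)|}.$$

The sum has one or two terms, whose $(m-1)$th derivatives jump at different points. Hence $\hat x\notin C^{m-1}$. For the same prior, normal errors of any positive variance give $\hat x\in C^{2m-2}$ for all data, by Theorem 3.1.
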